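# A Maximum Principle across the Critical Set for State-Constrained Control of Singular and Degenerate Quasilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems with pointwise state constraints and nonconvex control sets, governed by equations of $\alpha$-Laplace type, $1<\alpha<\infty$. The maximum principle of Casas and Yong is extended to operators that are singular or degenerate at critical points of the state, and to sources that are not monotone in the state. The adjoint equation holds across the critical set. For $\alpha\le2$, no condition on the optimal pair is needed, and the test functions are adapted to the singular weight. For degenerate operators with $\alpha>2$, the equation holds in the sense of distributions in the whole domain, under a sign condition on the source near the critical set which cannot be omitted. A qualified principle is proved for monotone sources and stable problems. In the degenerate case it requires the sign condition, or strict monotonicity, on the critical set and in the regions it encloses.

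**Keywords.** quasilinear elliptic equations, $p$-Laplacian, optimal control, Pontryagin's principle, state constraints.

**AMS(MOS) subject classifications.** 49K20, 35J70, 35J92

## §1. Introduction.

The purpose of this paper is to establish Pontryagin's principle for problems with pointwise state constraints whose state equation may be singular or degenerate and may have several solutions. The model equation is
$$-\nabla\cdot(|\nabla y|^{\alpha-2}\nabla y)=f(x,y,u),\qquad 1<\alpha<\infty .$$
The control is distributed, the cost is an integral functional, and no convexity is assumed.

Casas and Yong [9] proved weak and strong forms of the principle when the ellipticity is comparable to $(\kappa+|\nabla y|)^{\alpha-2}$ with $\kappa>0$, and $f_y\le0$. For semilinear equations see [3]. If $\kappa=0$, the linearized operator blows up or degenerates on the critical set $Z$ of the optimal state. Optimality conditions in this situation were studied by Casas and Fernández [6,7] (see [8] for integral state constraints) and by Lou [16].

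The closest result known to us is that of Lou and Luan [17, Theorem 2.2], who allow a nonmonotone source $b(y)+u$. They assume that $1<\alpha<2$, the control set is an interval, the cost is convex in $u$, and there is no state constraint. Their adjoint equation holds outside $Z$. They leave the case $\alpha>2$ open, and record that it had been treated only when $b'$ is bounded above by a negative constant [17, Remark 2.3]. Nonmonotone semilinear equations are considered in [2,20].

With a state constraint, an adjoint equation outside $Z$ is not enough. For the constraint $y\le\delta$, every active point lies in $Z$, so such an equation does not involve the measure multiplier at all. We obtain an adjoint equation across $Z$, and remove both restrictions $\kappa>0$ and $f_y\le0$ from the weak principle of [9], as follows.

1. If $\kappa>0$ or $\alpha\le2$, the principle holds for every optimal pair. When $\kappa=0$, the gradients of the test functions vanish a.e. on $Z$ and satisfy a weighted integrability condition.
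2. If $\kappa=0$, $\alpha>2$ and the flux vanishes at zero gradient, the principle holds with the adjoint equation in $\mathcal D'(\Omega)$, under a local condition (N) on $Z$. For continuous data it suffices that the supremum and the infimum of $f$ over the control set do not vanish on $Z$. Under this condition, the case left open in [17] is settled.
3. If $f_y\le0$ and the problem is strongly stable, the cost multiplier can be taken to be $-1$. When $\kappa=0$ and $\alpha>2$, we require (N) or strict monotonicity on $Z$ and in the regions enclosed by $Z$.

Condition (N) cannot be omitted. For $f=u$ with a compact control set we obtain a necessary and sufficient condition on that set.

Instead of differentiating the state with respect to the control, we apply Ky Fan's inequality to secant operators. Combining secant linearizations with a fixed point theorem is an idea familiar from ordinary differential equations; see [18]. Regularization of the operator goes back to [6,7]. As in [2,17], part of the source is treated as an additional control. The main estimate is the equi-integrability of the adjoint fluxes in the degenerate case (Lemma 4.3). We then use the state equation as a weighted Poincaré inequality, as was done for eigenfunctions in [19]; compare also [10] for sources of one sign. In our setting the maximum condition supplies the sign that the optimal source may lack. We also use the truncation method of [1], biting limits [5], and the idea of a reduced measure [4].

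In §2 we formulate the problem. In §3 we derive an approximate principle along the optimal pair. The weak and strong principles are proved in §§4 and 5, and §6 contains the model problem and counterexamples.

## §2. Formulation of the Problem.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^{1,\gamma}$ boundary. Let $U$ be a separable metric space, and $\mathcal U$ the set of measurable maps $\Omega\to U$. We consider
$$-\nabla\cdot a(x,\nabla y)=f(x,y,u)\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0,\tag{2.1}$$
under the following assumptions.

**(A1)** The map $a:\bar\Omega\times\mathbb R^n\to\mathbb R^n$ is continuous. There are $\alpha>1$, $\kappa\ge0$, $0<\sigma\le1$ and $\Lambda\ge\lambda>0$ such that $a_\zeta$ exists and is continuous wherever $\kappa+|\zeta|>0$, and
$$\langle a_\zeta(x,\zeta)\xi,\xi\rangle\ge\lambda(\kappa+|\zeta|)^{\alpha-2}|\xi|^2,\qquad |a_\zeta(x,\zeta)|\le\Lambda(\kappa+|\zeta|)^{\alpha-2},\tag{2.2}$$
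$$|a(x,\zeta)-a(\hat x,\zeta)|\le\Lambda(1+|\zeta|)^{\alpha-1}|x-\hat x|^\sigma .\tag{2.3}$$
We call $\kappa=0$, $\alpha>2$ the *degenerate case*. In this case we also assume $a(x,0)=0$.

**(A2)** The function $f:\Omega\times\mathbb R\times U\to\mathbb R$ is measurable in $x$ and $C^1$ in $y$, and $f,f_y$ are continuous in $(y,u)$. For each $R>0$ there is a constant $M_R$ with $|f|+|f_y|\le M_R$ for $|y|\le R$.

**(A3)** The function $f^0$ has the same properties, with $M_R$ replaced by some $\varphi_R\in L^1(\Omega)$.

**(A4)** The functions $g,g_y$ are continuous on $\bar\Omega\times\mathbb R$, and $g(x,0)<\delta$ on $\partial\Omega$.

The upper bound in (2.2) is written in the form required by Proposition 2.1 below. For symmetric $a_\zeta$ it agrees with that of [9].

A pair $(y,u)\in(W_0^{1,\alpha}(\Omega)\cap L^\infty(\Omega))\times\mathcal U$ satisfying (2.1) weakly is called *feasible*. It is *admissible* if also $g(x,y(x))\le\delta$ on $\bar\Omega$.

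**Problem $(P_\delta)$.** Minimize $J(y,u)=\int_\Omega f^0(x,y,u)\,dx$ over all admissible pairs.

We use the following regularity theorem of Lieberman [14, Theorem 1].

**Proposition 2.1.** *Let $a$ satisfy (2.2)–(2.3), and let $y\in W_0^{1,\alpha}(\Omega)\cap L^\infty(\Omega)$ solve $-\nabla\cdot a(x,\nabla y)=h\in L^\infty(\Omega)$. Then $\|y\|_{C^{1,\beta}(\bar\Omega)}\le C$. The constants $\beta\in(0,1)$ and $C$ depend only on $\Omega,\alpha,\lambda,\Lambda,\sigma$ and upper bounds for $\kappa$, $\|y\|_\infty$, $\|h\|_\infty$ and $\|a(\cdot,0)\|_\infty$.*

From now on $(\bar y,\bar u)$ is an optimal pair. A bar denotes evaluation along it; for instance, $\bar f=f(x,\bar y,\bar u)$ and $\bar a=a(x,\nabla\bar y)$. Put
$$Z=\{x\in\bar\Omega:\kappa+|\nabla\bar y(x)|=0\},\qquad D=\Omega\setminus Z,\qquad \Omega_\delta=\{x:g(x,\bar y(x))=\delta\},$$
$$w=(\kappa+|\nabla\bar y|)^{\alpha-2},\qquad A=a_\zeta(x,\nabla\bar y)\qquad\text{in }D.$$
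In the degenerate case we set $w=0$ on $Z$. The active set $\Omega_\delta$ is a compact subset of $\Omega$. Let $\hat Z$ be the union of $Z$ and those components of $\mathbb R^n\setminus Z$ that are contained in $\bar\Omega$. Finally, let
$$f^*(x)=\sup_{v\in U}f(x,\bar y(x),v),\qquad f_*(x)=\inf_{v\in U}f(x,\bar y(x),v).$$

**Definition 2.2.** Condition **(N)** holds at $x_0\in\bar\Omega$ if, for some $\varepsilon_0>0$, one of the following holds a.e. in $\Omega\cap B_{\varepsilon_0}(x_0)$:
$$\text{(i) }\ \bar f\ge\varepsilon_0;\qquad\text{(ii) }\ \bar f\le-\varepsilon_0;\qquad\text{(iii) }\ f_*\le-\varepsilon_0\ \text{ and }\ f^*\ge\varepsilon_0 .$$
Condition **(N′)** holds at $x_0$ if, for some $\varepsilon_0>0$, we have $f_y(x,y,\bar u(x))\le-\varepsilon_0$ for a.e. $x\in\Omega\cap B_{\varepsilon_0}(x_0)$ and all $|y-\bar y(x)|\le\varepsilon_0$.

In particular, (N) holds at $x_0$ whenever $f^*$ and $f_*$ are continuous and nonzero there. This criterion puts no restriction on the sign or the regularity of $\bar f$.

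We next define the class $\mathcal A$ of adjoint states and the class $\mathcal T$ of test functions. We write $T_Ms=\max\{-M,\min\{s,M\}\}$.

*Outside the degenerate case:*

- $\psi\in\mathcal A$ means that $\psi\in W_0^{1,q}(\Omega)$ and $\sqrt w\,\nabla\psi\in L^q(D)$ for all $1\le q<n/(n-1)$, and that $\nabla\psi=0$ a.e. on $Z$ if $\alpha<2$.
- $\varphi\in\mathcal T$ means that $\varphi\in W_0^{1,p}(\Omega)$ and $\sqrt w\,\nabla\varphi\in L^p(D)$ for some $p>n$, and that $\nabla\varphi=0$ a.e. on $Z$.

If $\kappa>0$, these are the usual unweighted classes.

*In the degenerate case,* let $V$ be the closure of $C_c^\infty(\Omega)$ in the Hilbert space
$$\{\phi\in L^2(\Omega)\cap H^1_{loc}(D):\sqrt w\,\nabla\phi\in L^2(D)\}.$$

- $\psi\in\mathcal A$ means that $\psi\in L^1(\Omega)\cap W^{1,1}_{loc}(D)$, $w\nabla\psi\in L^1(D)$, and $T_M\psi\in V$ for all $M>0$.
- $\mathcal T$ consists of all Lipschitz functions vanishing on $\partial\Omega$.

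The space $V$ contains $H_0^1(\Omega)$. By approximation and weak compactness, it is stable under truncation, taking positive parts, and multiplication by Lipschitz functions. In the degenerate case $|\bar a|\le Cw$, so (2.1) gives by density
$$\int_D\langle\bar a,\nabla\phi\rangle\,dx=\int_\Omega\bar f\phi\,dx,\qquad\forall\phi\in V.\tag{2.4}$$

## §3. Variation along the Optimal Pair.

Fix a sequence $\{v_i\}\subset\mathcal U$ as follows. The controls $v_i$, $i\ge3$, are constants dense in $U$. The first two satisfy
$$f(x,\bar y,v_1)\ge f^*/2\ \text{ on }\{f^*>0\},\qquad f(x,\bar y,v_2)\le f_*/2\ \text{ on }\{f_*<0\}.$$
They are obtained by choosing at each point the first suitable member of the dense sequence. Set
$$h_i=f(x,\bar y,v_i)-\bar f,\qquad h_i^0=f^0(x,\bar y,v_i)-\bar f^0.$$

To treat both principles at once, let $\mathcal K$ be a nonempty, convex, weak* compact set of pairs $(m^0,m)$, where $m^0\ge0$ and $m$ is a nonnegative measure on $\bar\Omega$. Define
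$$P(y,u)=\max_{(m^0,m)\in\mathcal K}\Big\{m^0\big(J(y,u)-J(\bar y,\bar u)\big)+\int(g(x,y)-\delta)\,dm\Big\}.$$

**Theorem 3.1.** *Let (A1)–(A4) hold, and suppose that $P(y,u)\ge0$ for all feasible pairs with $\|y-\bar y\|_\infty\le1$. Then there are $t\in[0,1]$ and $(m^0,m)\in t\mathcal K$ with $\operatorname{supp}m\subset\Omega_\delta$, continuous matrices $A_k$, bounded functions $c_k,e_k,b_k,m_k$, and $\psi_k\in H_0^1(\Omega)$ such that*
$$\int_\Omega\big(\langle A_k\nabla\varphi,\nabla\psi_k\rangle+c_k\psi_k\varphi\big)dx=-\int_\Omega(e_k+b_km_k)\varphi\,dx,\qquad\forall\varphi\in H_0^1(\Omega),\tag{3.1}$$
*and the following hold.*

*(a) There are positive $\varepsilon_k\to0$ and functions $y_k\to\bar y$ in $C^1(\bar\Omega)$, bounded in some $C^{1,\beta}(\bar\Omega)$, such that, with*
$$w_k=\big(\kappa+\varepsilon_k+\max\{|\nabla\bar y|,|\nabla y_k|\}\big)^{\alpha-2},$$
*we have $\langle A_k\xi,\xi\rangle\ge\lambda_0w_k|\xi|^2$ and $|A_k|\le\Lambda_0w_k$ for fixed $\lambda_0,\Lambda_0>0$. Moreover, $A_k\to A$ locally uniformly in $D$.*

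*(b) The $c_k$ are uniformly bounded and tend to $-\bar f_y$ a.e.; $e_k\to m^0\bar f_y^0$ in $L^1(\Omega)$; and $b_k\to\bar g_y$ uniformly. Also $m_k\ge0$, $\limsup\|m_k\|_1\le\|m\|$, and $m_k\to m$ weak\* in $C_0(\Omega)^*$.*

*(c) For each $i$, $(\psi_kh_i-m^0h_i^0)^+\to0$ in $L^1(\Omega)$.*

*(d) The norms $\|\psi_k\|_1$ converge to a finite limit, which is positive if $t=0$.*

*(e) If $f_y\le0$, then $c_k\ge-\frac12\int_0^1f_y(x,\bar y+s(y_k-\bar y),\bar u)\,ds\ge0$.*

The proof requires three lemmas. We first regularize the operator in such a way that $\bar y$ remains a solution. Let $\omega$ be a standard mollifier supported in the unit ball. For $0\le\varepsilon\le1$ put
$$\tilde a^\varepsilon(x,\zeta)=\int a(x,\zeta-\varepsilon\xi)\omega(\xi)\,d\xi,\qquad a^\varepsilon(x,\zeta)=\tilde a^\varepsilon(x,\zeta)-\tilde a^\varepsilon(x,\nabla\bar y(x))+\bar a(x).$$
Then $a^0=a$, $a^\varepsilon(x,\nabla\bar y)=\bar a$, and $a^\varepsilon(x,\zeta)$ is continuous in $(\varepsilon,x,\zeta)$.

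**Lemma 3.2.** *The fields $a^\varepsilon$ satisfy (2.2)–(2.3), with $\kappa+\varepsilon$ in place of $\kappa$ and with new constants $\lambda,\Lambda,\sigma$ independent of $\varepsilon$. For $\varepsilon>0$, $a^\varepsilon_\zeta$ is continuous, and the matrix $\int_0^1a^\varepsilon_\zeta(x,\zeta+s(\zeta'-\zeta))\,ds$ satisfies the bounds in Theorem 3.1(a) with the weight $(\kappa+\varepsilon+\max\{|\zeta|,|\zeta'|\})^{\alpha-2}$.*

*Proof.* Since $\alpha-2>-1$, the matrix $a^\varepsilon_\zeta$ is the mollification of $a_\zeta$. We have the two-sided estimates
$$\int(\kappa+|\zeta-\varepsilon\xi|)^{\alpha-2}\omega(\xi)\,d\xi\asymp(\kappa+\varepsilon+|\zeta|)^{\alpha-2},$$
$$\int_0^1(\kappa+|\zeta+s(\zeta'-\zeta)|)^{\alpha-2}ds\asymp(\kappa+\max\{|\zeta|,|\zeta'|\})^{\alpha-2},$$
with constants independent of $\kappa$. Indeed, by homogeneity one may take the bracket on the right equal to $1$, and then the estimates follow from the local integrability of $|s|^{\alpha-2}$. They give (2.2) and the last assertion.

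They also show that $a$ and $\tilde a^\varepsilon$ are uniformly Hölder continuous in $\zeta$ on bounded sets, with exponent $\min\{1,\alpha-1\}$. Since $\nabla\bar y$ is Hölder continuous, (2.3) follows. □

Put $R=\|\bar y\|_\infty+1$ and $L=M_R+1$. For an integer $k$, let $X$ be the set of all $\mathbf p=(\theta,\xi)\in L^\infty(\Omega)^k\times L^\infty(\Omega)$ such that
$$\theta_i\ge0,\qquad\sum_i\theta_i\le1,\qquad|\xi|\le1 .$$
It is convex, and compact and metrizable in the weak* topology. Define
$$f_\theta(x,y)=\Big(1-\sum_i\theta_i\Big)f(x,y,\bar u)+\sum_i\theta_if(x,y,v_i),$$
and define $f^0_\theta$ in the same way. Consider
$$-\nabla\cdot a^\varepsilon(x,\nabla y)+L(y-\bar y-\xi)=f_\theta(x,T_Ry)\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0.\tag{3.2}$$

**Lemma 3.3.** *Problem (3.2) has a unique solution $y[\varepsilon,\mathbf p]\in W_0^{1,\alpha}(\Omega)\cap L^2(\Omega)$. It is bounded in some $C^{1,\beta}(\bar\Omega)$ independently of $k,\varepsilon,\mathbf p$, and*
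$$\|y[\varepsilon,\mathbf p]-\bar y\|_\infty\le2M_R\Big\|\sum_i\theta_i\Big\|_\infty+L\|\xi\|_\infty.\tag{3.3}$$
*Both $y[\varepsilon,\mathbf p]\in C^1(\bar\Omega)$ and $J[\varepsilon,\mathbf p]:=\int_\Omega f_\theta^0(x,T_Ry[\varepsilon,\mathbf p])\,dx$ are continuous on $[0,1]\times X$.*

*Proof.* The function $Ly-f_\theta(x,T_Ry)$ is Lipschitz in $y$ with slope at least $1$. Hence (3.2) is given by a continuous, bounded, strictly monotone and coercive operator on $W_0^{1,\alpha}\cap L^2$, and has a unique solution [15, Chapter 2].

Subtract the equation of $\bar y$, and test with $(\pm(y-\bar y)-s)^+$, where $s=\|\sum\theta_ih_i+L\xi\|_\infty$. This gives $|y-\bar y|\le s$, hence (3.3). Proposition 2.1 and Lemma 3.2 give the $C^{1,\beta}$ bound.

If $(\varepsilon_j,\mathbf p_j)\to(\varepsilon,\mathbf p)$, a subsequence of the solutions converges in $C^1(\bar\Omega)$. The functions $f_\theta$ and $f_\theta^0$ are affine in $\theta$ and Lipschitz in $y$, with integrable bounds. We can therefore pass to the limit in (3.2) and in the cost. Uniqueness identifies the limit. □

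The next lemma is a continuous version of the diffuse spike variation used in [9]. We write $\rho=1/k$.

**Lemma 3.4.** *There are $\varepsilon\in(0,\rho]$ and a continuous map $\mathbf p=(\theta,\xi)\mapsto\hat{\mathbf p}=(\hat\theta,\rho\xi)$ of $X$ into itself, with each $\hat\theta_i$ a characteristic function, such that $y_{\mathbf p}=y[\varepsilon,\rho\mathbf p]$ and $\hat y_{\mathbf p}=y[0,\hat{\mathbf p}]$ satisfy*
$$\|\hat y_{\mathbf p}-y_{\mathbf p}\|_\infty+\|g(\cdot,\hat y_{\mathbf p})-g(\cdot,y_{\mathbf p})\|_\infty+|J[0,\hat{\mathbf p}]-J[\varepsilon,\rho\mathbf p]|\le\rho^2,\qquad\forall\mathbf p\in X.\tag{3.4}$$

*Proof.* For $j\ge k$, partition $\Omega$ into finitely many measurable sets $Q$ of diameter at most $1/j$. The function $s_Q(x)=|\{x'\in Q:x_1'\le x_1\}|$ carries Lebesgue measure on $Q$ to Lebesgue measure on $[0,|Q|]$. On $Q$, let $\hat\theta_i$ be the characteristic function of
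$$\Big\{x\in Q:\ \rho\sum_{l<i}\int_Q\theta_l\le s_Q(x)<\rho\sum_{l\le i}\int_Q\theta_l\Big\}.$$
These sets are disjoint, $\hat\theta$ depends continuously on $\theta$, and $\int_Q\hat\theta_i=\rho\int_Q\theta_i$. Take $\varepsilon=1/j$.

Suppose that (3.4) fails for every $j$, at some $\mathbf p_j$. Along a subsequence, $\mathbf p_j\to\mathbf p$. Then both $(1/j,\rho\mathbf p_j)$ and $(0,\hat{\mathbf p}_j)$ converge to $(0,\rho\mathbf p)$. This contradicts the continuity in Lemma 3.3. □

We shall use two theorems of Ky Fan, for a compact convex subset $X$ of a Hausdorff topological vector space.

**(F1)** [12] If $\phi:X\times X\to\mathbb R$ is lower semicontinuous in the first variable, concave in the second, and zero on the diagonal, then $\phi(\mathbf p^*,\cdot)\le0$ for some $\mathbf p^*\in X$.

**(F2)** [11] If $Y$ is convex and $\phi:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_X\sup_Y\phi=\sup_Y\min_X\phi$.

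*Proof of Theorem 3.1.* Take $k$ so large that $(2M_R+L)\rho+\rho^2\le1$. By (3.3) and (3.4), both $y_{\mathbf p}$ and $\hat y_{\mathbf p}$ are within distance $1$ of $\bar y$, so the truncation in (3.2) is inactive.

*Step 1. Secant equations.* With $y^s=\bar y+s(y_{\mathbf p}-\bar y)$, set
$$A_{\mathbf p}=\int_0^1a_\zeta^\varepsilon(x,\nabla y^s)\,ds,\qquad c_{\mathbf p}=-\int_0^1\partial_yf_{\rho\theta}(x,y^s)\,ds,$$
$$e_{\mathbf p}=\int_0^1\partial_yf^0_{\rho\theta}(x,y^s)\,ds,\qquad b_{\mathbf p}=\int_0^1g_y(x,y^s)\,ds.$$
By Lemma 3.3, $A_{\mathbf p}$ and $b_{\mathbf p}$ depend continuously on $\mathbf p$ in the uniform norm, and $c_{\mathbf p}$, $e_{\mathbf p}$ do so weakly in $L^1$. Also $|c_{\mathbf p}|\le M_R$.

For $\mathbf p'=(\theta',\xi')\in X$, let $z=z(\mathbf p,\mathbf p')\in H_0^1(\Omega)$ solve
$$-\nabla\cdot(A_{\mathbf p}\nabla z)+(c_{\mathbf p}+L)z=\sum_i\theta_i'h_i+L\xi'.\tag{3.5}$$
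For fixed $k$ these equations are uniformly elliptic, and $c_{\mathbf p}+L\ge1$. Their solutions are therefore bounded in $H_0^1(\Omega)$ and in a Hölder space on $\bar\Omega$ [13, Theorems 8.16 and 8.29]. By compactness and uniqueness, $z:X\times X\to C_0(\Omega)$ is continuous. It is linear in $\mathbf p'$. Subtracting the equations of $y_{\mathbf p}$ and $\bar y$, we find
$$y_{\mathbf p}-\bar y=\rho\,z(\mathbf p,\mathbf p).\tag{3.6}$$

*Step 2. Multipliers.* Let $G=g(\cdot,\bar y)-\delta\le0$ and $C_0=1+\max_{\mathcal K}(m^0+\|m\|)$. With $z=z(\mathbf p,\mathbf p')$, define
$$\Phi(\mathbf p,\mathbf p';m^0,m)=m^0\int_\Omega\Big(e_{\mathbf p}z+\sum_i\theta_i'h_i^0\Big)dx+\int(kG+b_{\mathbf p}z)\,dm,$$
$$d(\mathbf p,\mathbf p')=z+k(\hat y_{\mathbf p}-y_{\mathbf p})-\xi',$$
$$F(\mathbf p,\mathbf p')=\max\Big\{\max_{\mathcal K}\Phi+C_0\rho,\ \|d(\mathbf p,\mathbf p')\|_\infty\Big\}.$$

We claim that $F(\mathbf p,\mathbf p)>0$ for all $\mathbf p$. This is clear unless $d(\mathbf p,\mathbf p)=0$. In that case (3.6) gives $\hat y_{\mathbf p}=\bar y+\rho\xi$. By (3.2), $(\hat y_{\mathbf p},\hat u)$ is then feasible, where $\hat u=v_i$ on $\{\hat\theta_i=1\}$ and $\hat u=\bar u$ elsewhere. Also by (3.6),
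$$\rho\,\Phi(\mathbf p,\mathbf p;m^0,m)=m^0\big(J[\varepsilon,\rho\mathbf p]-J(\bar y,\bar u)\big)+\int(g(x,y_{\mathbf p})-\delta)\,dm.$$
Hence (3.4) yields
$$\max_{\mathcal K}\Phi\ge kP(\hat y_{\mathbf p},\hat u)-(C_0-1)\rho>-C_0\rho,$$
which proves the claim.

The function $F$ is continuous in $\mathbf p$ and convex in $\mathbf p'$. The function $F(\mathbf p,\mathbf p)$ is lower semicontinuous, because the $L^\infty$ norm is weak* lower semicontinuous. Applying (F1) to $F(\mathbf p,\mathbf p)-F(\mathbf p,\mathbf p')$, we obtain $\mathbf p^*$ with
$$F(\mathbf p^*,\mathbf p')\ge F(\mathbf p^*,\mathbf p^*)>0,\qquad\forall\mathbf p'\in X.$$
Let $y_k,A_k,c_k,b_k$ be the functions associated with $\mathbf p^*$, and let $\varepsilon_k=\varepsilon$.

Now $F(\mathbf p^*,\mathbf p')$ is the supremum of $\Phi+C_0\rho t+\int_\Omega\pi d\,dx$ over the convex set
$$\{(t,m^0,m,\pi):\ 0\le t\le1,\ (m^0,m)\in t\mathcal K,\ \pi\in L^\infty(\Omega),\ \|\pi\|_1\le1-t\}.$$
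By (F2), a single element $(t_k,\hat m_k^0,\hat m_k,\pi_k)$ makes this expression positive for all $\mathbf p'$. By homogeneity we may assume $t_k+\|\pi_k\|_1=1$. Using (3.4), we get for all $\mathbf p'\in X$
$$\hat m_k^0\int_\Omega\Big(e_{\mathbf p^*}z+\sum_i\theta_i'h_i^0\Big)dx+\int(kG+b_kz)\,d\hat m_k+\int_\Omega\pi_k(z-\xi')\,dx\ge-(C_0+1)\rho.\tag{3.7}$$

*Step 3. The adjoint state.* The functions $z(\mathbf p^*,\mathbf p')$ form a compact subset of $C_0(\Omega)$. Let $m_k$ be the restriction to $\Omega$ of a mollification of $\hat m_k$ of radius at most $\rho$. Let $\tilde e_k$ be a truncation of $\hat m_k^0e_{\mathbf p^*}$. We can choose them so that $\|\tilde e_k-\hat m_k^0e_{\mathbf p^*}\|_1\le\rho$ and, for all these $z$,
$$\Big|\int_\Omega(\tilde e_k+b_km_k)z\,dx-\hat m_k^0\int_\Omega e_{\mathbf p^*}z\,dx-\int b_kz\,d\hat m_k\Big|\le\rho .$$
Let $\psi_k\in H_0^1(\Omega)\cap L^\infty(\Omega)$ solve
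$$-\nabla\cdot(A_k^T\nabla\psi_k)+(c_k+L)\psi_k=-(\tilde e_k+b_km_k+\pi_k).$$
Then (3.1) holds with $e_k=\tilde e_k+L\psi_k+\pi_k$. By duality with (3.5), inequality (3.7) implies
$$\int_\Omega\sum_i\theta_i'(\psi_kh_i-\hat m_k^0h_i^0)\,dx+\int_\Omega(L\psi_k+\pi_k)\xi'\,dx+k\int|G|\,d\hat m_k\le(C_0+2)\rho .$$
Maximizing over $\mathbf p'$, we arrive at
$$\Big\|\max_{i\le k}(\psi_kh_i-\hat m_k^0h_i^0)^+\Big\|_1+\|L\psi_k+\pi_k\|_1+k\int|G|\,d\hat m_k\le\frac{C_0+2}{k}.\tag{3.8}$$

Along a subsequence, $t_k\to t$ and $(\hat m_k^0,\hat m_k)\to(m^0,m)\in t\mathcal K$ weak*. From (3.8) we obtain (c), the inclusion $\operatorname{supp}m\subset\Omega_\delta$, and $L\|\psi_k\|_1\to1-t$. The last relation gives (d).

By (3.3) and the $C^{1,\beta}$ bound, $y_k\to\bar y$ in $C^1(\bar\Omega)$. Lemma 3.2 then gives (a). In $f_{\rho\theta}$ and $f^0_{\rho\theta}$ the control $\bar u$ has weight at least $1-\rho\ge1/2$. This gives (e) and, together with dominated convergence and (3.8), also (b). □

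## §4. Weak Pontryagin Maximum Principle.

Define the Hamiltonian by
$$H(x,y,u,\psi^0,\psi)=\psi^0f^0(x,y,u)+\psi f(x,y,u).$$
The following is the main result of the paper.

**Theorem 4.1.** *Let (A1)–(A4) hold, and let $(\bar y,\bar u)$ be an optimal pair. In the degenerate case, assume that (N) holds at every point of $Z$. Then there exist $\psi^0\in\mathbb R$, a finite measure $\mu$ on $\Omega$, and $\psi\in\mathcal A$ such that*
$$|\psi^0|+\|\mu\|+\|\psi\|_{L^1(\Omega)}>0,\tag{4.1}$$
$$\psi^0\le0,\qquad\mu\le0,\qquad\operatorname{supp}\mu\subset\Omega_\delta,\tag{4.2}$$
$$\int_D\langle A\nabla\varphi,\nabla\psi\rangle\,dx=\int_\Omega(\bar f_y\psi+\psi^0\bar f_y^0)\varphi\,dx+\int_\Omega\bar g_y\varphi\,d\mu,\qquad\forall\varphi\in\mathcal T,\tag{4.3}$$
$$H(x,\bar y(x),\bar u(x),\psi^0,\psi(x))=\max_{v\in U}H(x,\bar y(x),v,\psi^0,\psi(x)),\qquad\text{a.e. }x\in\Omega.\tag{4.4}$$
*Suppose in addition that $f_y\le0$ and, in the degenerate case, that (N) holds at every point of $\hat Z$. Then the multipliers can be chosen with*
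$$|\psi^0|+\|\mu\|>0.\tag{4.5}$$

The lemmas below concern the sequences of Theorem 3.1, for an arbitrary $\mathcal K$. We pass to subsequences without changing notation. Constants are independent of $k$ and $M$, and we write $E_M=\{|\psi_k|>M\}$.

Testing (3.1) with $T_M\psi_k$ gives
$$\lambda_0\int_\Omega w_k|\nabla T_M\psi_k|^2dx+\int_\Omega c_k\psi_kT_M\psi_k\,dx\le M\|e_k+b_km_k\|_1.\tag{4.6}$$
Thus, by (b) and (d),
$$\int_\Omega w_k|\nabla T_M\psi_k|^2dx\le CM,\qquad|E_M|\le C/M,\qquad\forall M>0.\tag{4.7}$$
By the density of the constants $v_i$, condition (4.4) with $\psi^0=-m^0$ will follow once we show that
$$\psi h_i\le m^0h_i^0\quad\text{a.e. in }\Omega,\qquad\forall i.\tag{4.8}$$

**Lemma 4.2.** *Outside the degenerate case, $\psi_k\to\psi$ in $L^1(\Omega)$ for some $\psi\in\mathcal A$. Relations (4.2)–(4.4) hold with $\psi^0=-m^0$ and $\mu=-m$.*

*Proof.* Here the $w_k$ have a common positive lower bound, and $w_k\le Cw$ in $D$. We argue as in [1]. Let $1<s<n/(n-2)$, or $1<s<\infty$ if $n=2$. By (4.7) and Sobolev's inequality, $|E_M|\le CM^{-s}$. Hence
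$$|\{\sqrt{w_k}\,|\nabla\psi_k|>\ell\}|\le C(M\ell^{-2}+M^{-s}).$$
For $M=\ell^{2/(s+1)}$ the right side is $C\ell^{-2s/(s+1)}$. So $\sqrt{w_k}\,\nabla\psi_k$ is bounded in $L^q(\Omega)$ for every $q<n/(n-1)$.

Consequently $\psi_k\to\psi$ weakly in $W_0^{1,q}(\Omega)$ and strongly in $L^1(\Omega)$, and $\sqrt{w_k}\,\nabla\psi_k\to\sqrt w\,\nabla\psi$ weakly in $L^q(D)$. If $\alpha<2$, then $w_k\to\infty$ uniformly on $Z$, so $\nabla\psi=0$ a.e. there. Thus $\psi\in\mathcal A$.

Let $\varphi\in\mathcal T$, with exponent $p>n$. The functions $w_k^{-1/2}A_k\nabla\varphi$ vanish a.e. on $Z$ and are dominated by $C\sqrt w\,|\nabla\varphi|$ in $D$. They therefore converge in $L^p(D)$ to $w^{-1/2}A\nabla\varphi$. Since $p'<n/(n-1)$ and $\varphi\in C_0(\Omega)$, we can pass to the limit in (3.1) and obtain (4.3). Finally, (c) gives (4.8). □

The next three lemmas concern the degenerate case. There the $w_k$ are uniformly bounded, $w_k\ge w$, and $w_k\to w$ uniformly. The first lemma shows that the adjoint fluxes cannot concentrate, however fast $w$ vanishes.

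**Lemma 4.3.** *There is $\tau>0$ such that*
$$\int_{E_M}w_k|\nabla\psi_k|\,dx\le CM^{-\tau},\qquad\forall M\ge2.\tag{4.9}$$
*Moreover, $w_k|\nabla\psi_k|$ is equi-integrable on $\Omega$ and tends to zero in $L^1(Z)$.*

*Proof.* By (a), $|w_k(x)-w_k(x')|\le C_1|x-x'|^{\beta'}$ with $\beta'=\beta\min\{1,\alpha-2\}$. Let $0<\ell\le1$ and $M\ge1$, and put
$$\chi(x)=\Big(1-(2C_1/\ell)^{1/\beta'}\operatorname{dist}(x,\{w_k\ge\ell\})\Big)^+,\qquad\phi=\min\{1,(|\psi_k|-M)^+/M\}.$$
We take $\chi=0$ if $\{w_k\ge\ell\}$ is empty. Then $|\nabla\chi|\le C\ell^{-1/\beta'}$, and $w_k\ge\ell/2$ wherever $\chi>0$. The function $\phi\in H_0^1(\Omega)$ vanishes outside $E_M$ and equals $1$ on $E_{2M}$. By (4.7), $\int w_k|\nabla\phi|^2\le C/M$.

The embedding $W_0^{1,1}(\Omega)\subset L^{n/(n-1)}(\Omega)$, applied to $\chi\phi$, gives
$$|E_{2M}\cap\{w_k\ge\ell\}|^{\frac{n-1}n}\le C\ell^{-1/\beta'}|E_M|+C\ell^{-1/2}|E_M|^{1/2}M^{-1/2}\le C\ell^{-1/\beta'}M^{-1}.$$
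Therefore
$$\int_{E_{2M}}w_k\,dx\le C\ell M^{-1}+C\big(\ell^{-1/\beta'}M^{-1}\big)^{\frac n{n-1}}.$$
Define $\tau>0$ by $(1-2\tau/\beta')\frac n{n-1}=1+2\tau$, and take $\ell=M^{-2\tau}$. The right side is then $CM^{-1-2\tau}$. By the Cauchy–Schwarz inequality and (4.7),
$$\int_{E_{2M}\setminus E_{4M}}w_k|\nabla\psi_k|\,dx\le CM^{1/2}M^{-1/2-\tau}=CM^{-\tau}.$$
Summation over dyadic levels proves (4.9).

For any measurable $S\subset\Omega$ and $M\ge2$ we now have
$$\int_Sw_k|\nabla\psi_k|\,dx\le C\Big(M\int_Sw_k\,dx\Big)^{1/2}+CM^{-\tau}.$$
The last two assertions follow, since $w_k$ is uniformly bounded and tends to zero uniformly on $Z$. □

**Lemma 4.4.** *There is $\psi\in\mathcal A$ such that $\psi_k\to\psi$ a.e. in $D$, $w\psi_k\to w\psi$ in $L^1(\Omega)$, and (4.8) holds. The limits*
$$\nu^\pm=\lim_{M\to\infty}\lim_{k\to\infty}c_k(\psi_k^\pm-M)^+$$
*exist weak\* in $C_0(\Omega)^*$, with $M$ running through the integers. For every $\varphi\in\mathcal T$,*
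$$\int_D\langle A\nabla\varphi,\nabla\psi\rangle\,dx=\int_\Omega(\bar f_y\psi-m^0\bar f_y^0)\varphi\,dx-\int_\Omega\varphi\,d(\bar g_ym+\nu^+-\nu^-).\tag{4.10}$$
*If $\{\psi_k\}$ is equi-integrable, then $\nu^\pm=0$.*

*Proof.* We first construct $\psi$. By a diagonal argument, $T_M\psi_k^\pm\to p_M^\pm$ weak* in $L^\infty(\Omega)$ for each integer $M\ge1$. The $p_M^\pm$ increase with $M$ and are bounded in $L^1$, so they converge in $L^1$ to functions $p^\pm$. Put $p_M=p_M^+-p_M^-$ and $\psi=p^+-p^-$.

We may assume that $c_k\psi_k^\pm$ converge weak* as measures. Write their limits as $-\bar f_yp^\pm+\nu^\pm$. By (b),
$$c_k(\psi_k^\pm-M)^+\to\nu^\pm-\bar f_y(p^\pm-p_M^\pm).$$
This proves both assertions about $\nu^\pm$.

Extend $\psi_k$ by zero. By Lemma 4.3 it is bounded in $W^{1,1}_{loc}(\mathbb R^n\setminus Z)$. Hence it converges in $L^1_{loc}(\mathbb R^n\setminus Z)$ and a.e. in $D$. The limit is $\psi$, and $p_M=T_M\psi$ in $D$. Since $w$ is continuous and vanishes on $Z$, and $\psi_k$ is bounded in $L^1$, we also get $w\psi_k\to w\psi$ in $L^1(\Omega)$.

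By Lemma 4.3 and the Dunford–Pettis theorem, $\nabla\psi_k\to\nabla\psi$ weakly in $L^1$ on compact subsets of $D$, and $A_k^T\nabla\psi_k$ converges weakly in $L^1(\Omega)$. The latter limit is $A^T\nabla\psi$ in $D$ and zero on $Z$. Thus $w\nabla\psi\in L^1(D)$, and (4.10) follows from (3.1).

Since $w\le w_k$, (4.7) shows that $T_M\psi_k$ is bounded in $V$, so $p_M\in V$. For $M\ge N$, the function $T_Np_M\in V$ equals $T_N\psi$ in $D$, and it tends to $T_N\psi$ in $L^2(\Omega)$ as $M\to\infty$. Hence $T_N\psi\in V$, and $\psi\in\mathcal A$.

Finally, $T_M\psi_k$ is $\psi_k$ times a factor in $[0,1]$ which equals $1$ outside $E_M$. Therefore
$$h_iT_M\psi_k\le m^0h_i^0+(\psi_kh_i-m^0h_i^0)^++m^0|h_i^0|\chi_{E_M}.$$
Integrate over an arbitrary measurable set, and let first $k\to\infty$ and then $M\to\infty$. By (c) and (4.7) we obtain (4.8). □

**Lemma 4.5.** *Suppose that each point of $Z$ either satisfies (N) or has a neighborhood in which $\psi_k\to0$ in $L^1$. Then $\{\psi_k\}$ is equi-integrable. If $t=0$, then $\psi\ne0$.*

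*Proof.* Put
$$r_k=\sum_{i=1}^2\big[(\psi_kh_i-m^0h_i^0)^++m^0|h_i^0|\big].$$
This sequence converges in $L^1(\Omega)$, and its limit is zero if $t=0$. For $M\ge0$, let $\phi=\psi_k-T_M\psi_k$.

Let $B$ be a ball as in (N), and let $0\le\eta\in C_c^\infty(B)$ equal $1$ near its center. We claim that
$$\int_\Omega\eta|\phi|\,dx\le C\int_{E_M}\big(w_k|\nabla\psi_k|+w|\psi_k|+r_k\big)dx.\tag{4.11}$$
In cases (i) and (ii), this follows by testing (2.4) with $\eta|\phi|$, because $|\bar a|\le Cw\le Cw_k$.

In case (iii), we have $\psi_kh_i\le r_k$, that is,
$$\bar f\psi_k\ge\psi_kf(x,\bar y,v_i)-r_k,\qquad i=1,2.$$
Choosing $i$ according to the sign of $\psi_k$ gives $\bar f\psi_k\ge\frac{\varepsilon_0}2|\psi_k|-r_k$ in $\Omega\cap B$. Since $\phi/\psi_k\in[0,1]$ where $\psi_k\neq0$, it follows that
$$\bar f\phi\ge\tfrac{\varepsilon_0}2|\phi|-r_k\chi_{E_M}\qquad\text{in }\Omega\cap B.$$
Testing (2.4) with $\eta\phi$ proves (4.11).

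Cover $Z$ by finitely many open sets, on each of which either such an $\eta$ equals $1$ or $\psi_k\to0$ in $L^1$. Let $O$ be the union of the sets of the second kind. Outside the cover, $w$ has a positive lower bound. Hence, for all $M\ge0$,
$$\int_\Omega(|\psi_k|-M)^+dx\le C\int_{E_M}\big(w_k|\nabla\psi_k|+w|\psi_k|+\chi_O|\psi_k|+r_k\big)dx.\tag{4.12}$$
The integrand on the right is equi-integrable by Lemmas 4.3 and 4.4, and $|E_M|\le C/M$. Thus $\{\psi_k\}$ is equi-integrable.

Now suppose that $t=0$ and $\psi=0$. The last three terms of that integrand tend to zero in $L^1(\Omega)$. We show that the first one does too. For any $M>0$, its integral over $\Omega\setminus E_M$ is at most $CM^{1/2}$, by (4.7). Its integral over $Z$ tends to zero. Its integral over $D\cap E_M$ tends to zero by equi-integrability, because $|D\cap E_M|\to0$. Since $M$ is arbitrary, $\|w_k\nabla\psi_k\|_1\to0$.

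Inequality (4.12) with $M=0$ now gives $\|\psi_k\|_1\to0$, contrary to (d). □

**Lemma 4.6.** *Let $f_y\le0$. In the degenerate case, suppose that each point of $\hat Z$ satisfies (N) or (N′). Then $t>0$.*

*Proof.* Suppose that $t=0$. Then $m^0=0$, $m=0$ and $\|e_k+b_km_k\|_1\to0$. Since $c_k\ge0$, inequality (4.6) gives
$$\int_\Omega w_k|\nabla T_M\psi_k|^2dx\to0,\qquad\int_\Omega c_k|\psi_k|\,dx\to0.\tag{4.13}$$
For the second relation, divide (4.6) by $M$ and let $M\to0$. Outside the degenerate case, (4.13) and Lemma 4.2 yield $\|\psi_k\|_1\to0$, contrary to (d).

Consider the degenerate case. Near a point satisfying (N′), property (e) gives $c_k\ge\varepsilon_0/2$ for large $k$. So $\psi_k\to0$ in $L^1$ and $\psi=0$ near that point. By Lemma 4.5, $\psi\ne0$. We assume that $\psi^+\ne0$; the other case is symmetric, with $f_*$ in place of $f^*$.

Let $\phi=(T_1\psi)^+\in V$. By (4.13), $\nabla\phi=0$ in $D$. The extension of $\phi$ by zero belongs to $H^1_{loc}(\mathbb R^n\setminus Z)$, so it is constant on each component of $\mathbb R^n\setminus Z$. Consequently the support $S$ of the measure $\phi\,dx$ lies in $\hat Z$, and (N) holds at every point of $S$.

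By (4.8) with $m^0=0$, we have $\bar f=f^*$ a.e. on $\{\phi>0\}$. Hence, in each of the cases (i)–(iii), $\bar f$ has one strict sign a.e. on $\{\phi>0\}$ near a given point of $S$. This sign is locally constant on $S$. Choose a smooth function $\eta$ that equals this sign in a neighborhood of each point of $S$. Then $\nabla(\eta\phi)=0$ in $D$, and (2.4) gives
$$0=\int_\Omega\bar f\eta\phi\,dx=\int_\Omega|\bar f|\phi\,dx>0,$$
a contradiction. □

*Proof of Theorem 4.1.* Let $\mathcal K$ consist of the nonnegative pairs with $m^0+\|m\|=1$. Then
$$P(y,u)=\max\Big\{J(y,u)-J(\bar y,\bar u),\ \max_{\bar\Omega}\,(g(\cdot,y)-\delta)\Big\},$$
which is nonnegative on feasible pairs by optimality. Apply Theorem 3.1, and put $\psi^0=-m^0$ and $\mu=-m$. Then $|\psi^0|+\|\mu\|=t$.

Outside the degenerate case, Lemma 4.2 gives (4.2)–(4.4), and (d) gives (4.1). In the degenerate case, Lemma 4.5 shows that $\nu^\pm=0$ and that (4.1) holds, and Lemma 4.4 gives (4.2)–(4.4). The last assertion follows from Lemma 4.6. □

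**Remark 4.7.** For $\kappa>0$ and $f_y\le0$ we recover [9, Theorem 4.1]. In the degenerate case, (4.3) says that the flux $A^T\nabla\psi$, extended by zero to $Z$, satisfies the adjoint equation in $\mathcal D'(\Omega)$.

In all cases, $\mathcal T$ contains $\bar y$ and every function in $C_c^\infty(\Omega)$ that is locally constant near $Z$. Taking $\varphi=\bar y$ shows that $(\psi^0,\psi)\ne0$ whenever $\bar g_y\bar y>0$ on $\Omega_\delta$, for example when $g=y$ and $\delta>0$. We do not claim that $\psi$ is uniquely determined by $(\psi^0,\mu)$.

**Remark 4.8.** Without monotonicity, (4.5) may fail. Let $\lambda_1$ be the first Dirichlet eigenvalue, with eigenfunction $\varphi_1>0$, and consider $-\Delta y=\lambda_1y+y^2+u$ with $U=[0,1]$. Testing with $\varphi_1$ shows that $(0,0)$ is the only feasible pair. For $f^0=y$, $g=0$ and $\delta=1$ we have $\mu=0$, and (4.3) with $\varphi=\varphi_1$ forces $\psi^0=0$.

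## §5. Strong Pontryagin Maximum Principle.

We now obtain $\psi^0=-1$ under the stability condition of [3,9].

**Definition 5.1.** Problem $(P_\delta)$ is *strongly stable on the right* if there are $\varepsilon,C>0$ such that
$$\inf(P_\delta)-\inf(P_{\delta+s})\le Cs,\qquad\forall s\in[0,\varepsilon].$$

The optimal value is a monotone function of $\delta$. As observed in [3], stability therefore holds at almost every $\delta$ in any interval on which this value is finite.

**Theorem 5.2.** *Let (A1)–(A4) hold, let $f_y\le0$, and let $(P_\delta)$ be strongly stable on the right, with optimal pair $(\bar y,\bar u)$. In the degenerate case, assume that each point of $\hat Z$ satisfies (N) or (N′). Then there are a finite measure $\mu$ and $\psi\in\mathcal A$ such that (4.2)–(4.4) hold with $\psi^0=-1$.*

In particular, no condition on the optimal pair is needed if $f_y$ is bounded above by a negative constant. We begin with the exact penalization used in [3,9].

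**Lemma 5.3.** *There is $q>0$ such that*
$$J(y,u)+q\,\|(g(\cdot,y)-\delta)^+\|_\infty\ge J(\bar y,\bar u)$$
*for all feasible pairs with $\|y-\bar y\|_\infty\le1$.*

*Proof.* Let $s=\|(g(\cdot,y)-\delta)^+\|_\infty$. If $s\le\varepsilon$, then $J(y,u)\ge\inf(P_{\delta+s})\ge J(\bar y,\bar u)-Cs$. If $s>\varepsilon$, then $J(y,u)\ge J(\bar y,\bar u)-2\|\varphi_R\|_1s/\varepsilon$. □

*Proof of Theorem 5.2.* By Lemma 5.3, Theorem 3.1 applies with
$$\mathcal K=\{(1,m):m\ge0,\ \|m\|\le q\}.$$
Here $m^0=t$, and $t>0$ by Lemma 4.6. Outside the degenerate case, it suffices to divide the multipliers of Lemma 4.2 by $t$.

In the degenerate case, the measures $\nu^\pm$ of Lemma 4.4 need not vanish. They are nonnegative because $c_k\ge0$. We show that they only reduce the multiplier $m$.

Let $0\le\varphi\in C_c^\infty(\Omega)$, $M\ge2$, and $S_M(s)=\min\{1,(s-M)^+/M\}$. Test (3.1) with $\varphi S_M(\psi_k)$, and discard the nonnegative term containing $S_M'$. This gives
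$$\int_\Omega c_k(\psi_k-2M)^+\varphi\,dx\le C_\varphi\int_{E_M}\big(w_k|\nabla\psi_k|+|e_k|\big)dx+\int_\Omega b_k^-m_k\varphi\,dx.$$
Let $k\to\infty$ and then $M\to\infty$. By (4.7), (4.9) and (b), we obtain $\nu^+\le(\bar g_y)^-m$. The test function $\varphi S_M(-\psi_k)$ gives $\nu^-\le(\bar g_y)^+m$ in the same way.

The measures $(\bar g_y)^\pm m$ are concentrated on disjoint sets. By the Radon–Nikodym theorem there is a Borel function $0\le\vartheta\le1$ such that
$$\bar g_ym+\nu^+-\nu^-=\big((\bar g_y)^+m-\nu^-\big)-\big((\bar g_y)^-m-\nu^+\big)=\bar g_y\vartheta m .$$
By (4.8) and (4.10), the triple $(\psi^0,\mu,\psi)=(-t,-\vartheta m,\psi)$ satisfies (4.2)–(4.4). Division by $t$ completes the proof. □

## §6. The Model Problem and Counterexamples.

In this section $a(x,\zeta)=|\zeta|^{\alpha-2}\zeta$.

For the source $f=b(y)+u$ of [17], with $b\in C^1(\mathbb R)$ and $U=[u_1,u_2]$, condition (N) holds at $x_0$ as soon as $-b(\bar y(x_0))\notin\{u_1,u_2\}$. If this is true at the critical points of $\bar y$, Theorem 4.1 applies for every $\alpha>2$, with or without a state constraint. For $b=0$ we have a complete characterization.

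**Corollary 6.1.** *Let $f=u$, and let $U\subset\mathbb R$ be nonempty and compact.*

*(a) Multipliers satisfying (4.2)–(4.5), with $\psi\in\mathcal A$, exist for all data as in (A3)–(A4) and all optimal pairs if and only if*
$$\alpha\le2\qquad\text{or}\qquad0\notin\{\min U,\max U\}.$$

*(b) Suppose that $\min U<0<\max U$, that $g$ is convex in $y$, and that $g(\cdot,0)<\delta$ on $\bar\Omega$. Then, for every $\alpha>1$ and all such data satisfying (A3)–(A4), one can take $\psi^0=-1$ without any stability assumption.*

*Proof.* (a) Sufficiency follows from Theorem 4.1. Conversely, let $\alpha>2$ and $\min U=0$, and take $f^0=g=y$ and $\delta=1$. All states are nonnegative, so $(0,0)$ is optimal. Then $D=\Omega_\delta=\emptyset$, so $\mu=0$, and (4.3) forces $\psi^0=0$. If $\max U=0$, take $f^0=-y$ instead.

(b) Take multipliers satisfying (4.2)–(4.5), and suppose that $\psi^0=0$. Then $\mu\ne0$, and (4.4) gives $\bar u\psi\ge0$. By convexity, $\bar g_y\bar y\ge\delta-g(\cdot,0)>0$ on $\Omega_\delta$.

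We have $A\nabla\bar y=(\alpha-1)\bar a$. Use $\varphi=\bar y$ in (4.3), and test the state equation with $\psi$; in the degenerate case, apply (2.4) to $T_M\psi$ and let $M\to\infty$. We obtain
$$0\le(\alpha-1)\int_\Omega\bar u\psi\,dx=\int_\Omega\bar g_y\bar y\,d\mu<0,$$
which is impossible. □

For $\alpha<2$, the counterexample in (a) also shows that $\mathcal T$ cannot in general be enlarged to contain $C_c^\infty(\Omega)$.

In that counterexample the whole domain is critical. We finally show that (N) cannot be omitted even when $Z$ has measure zero.

**Example 6.2.** Let $\alpha>2$ and $\vartheta=(\alpha-2)/(\alpha-1)$, and choose an integer $l$ with $2l\vartheta\ge n+2$. Let $\Omega=B_{r_0}(0)$, and let $s(r)\ge0$ be one of the two even polynomials specified below. Take
$$f=\nabla\cdot\big(s(|x|)x\big)+u,\qquad U=[-1,0],\qquad f^0=-y,\qquad g=y.$$
The state corresponding to $\bar u=0$ is
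$$\bar y(x)=\int_{|x|}^{r_0}(rs(r))^{1/(\alpha-1)}dr,$$
and $w=(rs(r))^\vartheta$ with $r=|x|$. Take $\delta>\max\bar y$. By comparison, every state satisfies $y\le\bar y$. Hence $(\bar y,0)$ is optimal, the problem is strongly stable, and $\mu=0$.

Condition (4.4) means that $\psi\ge0$. Let $\Psi(r)\ge0$ be the spherical mean of $\psi$. Radial test functions in (4.3) give
$$(\alpha-1)r^{n-1}w\,\Psi'(r)=C+\psi^0r^n/n\tag{6.1}$$
on each interval where $rs(r)>0$, for some constant $C$.

*(a) Let $r_0=1$ and $s=r^{2l}$.* Here $Z=\{0\}$. Test functions equal to $1$ near the origin show that $C=0$. If $\psi^0\ne0$, then $\Psi$ grows like $r^{2-(2l+1)\vartheta}$ as $r\to0$, which contradicts $\psi\in L^1(\Omega)$. Thus $\psi^0=0$ and $\Psi$ is constant.

Since $\psi\in\mathcal A$ and $Z\cap\partial\Omega=\emptyset$, the trace of $\psi$ on $\partial\Omega$ vanishes. Hence $\Psi=0$, and so $\psi=0$. No multipliers with $\psi\in\mathcal A$ satisfy (4.1)–(4.4), although (N) fails at only one point of $Z$.

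*(b) Let $r_0=2$ and $s=(1-r^2)^{2l}$.* Here $Z=\{0\}\cup\{|x|=1\}$. Suppose that $\psi^0=-1$, and consider (6.1) on $(0,1)$.

If $C>0$, then $\Psi'\ge cr^{1-n-\vartheta}$ near $r=0$ for some $c>0$, so $\Psi\to-\infty$ there. If $C\le0$, then $\Psi'\le-c(1-r)^{-2l\vartheta}$ near $r=1$, so $\Psi\to-\infty$ there. Both cases contradict $\Psi\ge0$.

Thus, without (N) or (N′), the strong principle fails even if one asks only that $\psi\in W^{1,1}_{loc}(D)$ and that the adjoint equation hold outside $Z$.

## References

[1] L. Boccardo and T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal., 87 (1989), 149–169.

[2] J. F. Bonnans and E. Casas, *Optimal control of semilinear multistate systems with state constraints*, SIAM J. Control Optim., 27 (1989), 446–455.

[3] J. F. Bonnans and E. Casas, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim., 33 (1995), 274–298.

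[4] H. Brezis, M. Marcus and A. C. Ponce, *Nonlinear elliptic equations with measures revisited*, Ann. of Math. Stud., 163, Princeton Univ. Press, 2007, 55–109.

[5] J. K. Brooks and R. V. Chacon, *Continuity and compactness of measures*, Adv. Math., 37 (1980), 16–26.

[6] E. Casas and L. A. Fernández, *Optimal control of quasilinear elliptic equations with non differentiable coefficients at the origin*, Rev. Mat. Univ. Complut. Madrid, 4 (1991), 227–250.

[7] E. Casas and L. A. Fernández, *Distributed control of systems governed by a general class of quasilinear elliptic equations*, J. Differential Equations, 104 (1993), 20–47.

[8] E. Casas and L. A. Fernández, *Dealing with integral state constraints in boundary control problems of quasilinear elliptic equations*, SIAM J. Control Optim., 33 (1995), 568–589.

[9] E. Casas and J. Yong, *Maximum principle for state-constrained optimal control problems governed by quasilinear elliptic equations*, Differential Integral Equations, 8 (1995), 1–18.

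[10] L. Damascelli and B. Sciunzi, *Regularity, monotonicity and symmetry of positive solutions of $m$-Laplace equations*, J. Differential Equations, 206 (2004), 483–515.

[11] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A., 39 (1953), 42–47.

[12] K. Fan, *A minimax inequality and applications*, in Inequalities III, Academic Press, 1972, 103–113.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer-Verlag, 1983.

[14] G. M. Lieberman, *Boundary regularity for solutions of degenerate elliptic equations*, Nonlinear Anal., 12 (1988), 1203–1219.

[15] J. L. Lions, *Quelques Méthodes de Résolution des Problèmes aux Limites Non Linéaires*, Dunod, Paris, 1969.

[16] H. Lou, *Maximum principle of optimal control for degenerate quasi-linear elliptic equations*, SIAM J. Control Optim., 42 (2003), 1–23.

[17] H. Lou and S. Luan, *Optimality conditions for optimal control of multisolution $p$-Laplacian elliptic equations*, arXiv:1901.02588, 2019.

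[18] H. J. Sussmann, *Generalized differentials, variational generators, and the maximum principle with state constraints*, Lecture Notes in Math., 1932, Springer, 2008, 221–287.

[19] P. Takáč, *On the Fredholm alternative for the $p$-Laplacian at the first eigenvalue*, Indiana Univ. Math. J., 51 (2002), 187–237.

[20] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, arXiv:2611.36641, 2026.
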